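# A Law of Robustness for the Training Stage of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how large a perturbation of the training inputs a learning algorithm can tolerate. Consider $n$ Gaussian inputs of dimension $d$ and norm about one, with balanced binary labels, and any model with $p$ trainable weights. For every training algorithm that is continuous in the data, we prove that with high probability one can move **each** input by at most

$$\widetilde O\left(\sqrt{\frac{p+n}{nd}}\right),$$

keeping the labels, so that the retrained model misclassifies at least 49% of its own training set. No assumption is made on the architecture, the size of the weights or the running time. The theorem extends to set-valued algorithms, including stochastic gradient descent on ReLU networks, and to Lipschitz images of Gaussian data. For $n\log n\lesssim p\lesssim nd$ the radius is optimal up to logarithms. In particular, a solution set can be nonempty and Lipschitz-like everywhere, although no algorithm can follow it continuously near typical data. The main tool is a new concentration inequality for functions that are Lipschitz with respect to the largest displacement of a sample.

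## 1 Introduction

Sensitivity analysis asks how the outcome of an optimization problem depends on its data. For a deep neural network (DNN), the data are the training samples and the outcome is the vector of weights. The answer matters for data attribution [2] and for the study of poisoning attacks [8, 9].

Let $x=(x_1,\dots,x_n)$ be the inputs and $y_1,\dots,y_n$ the labels. Only the inputs will be perturbed. For weights $w\in\mathbb R^p$, the empirical risk and the solution mapping are

$$\mathcal R(x,w)=\frac1n\sum_{i=1}^n L(x_i,y_i,w),\qquad S(x)=\operatorname*{arg\,min}_w\mathcal R(x,w).$$

Since minimizers are rarely isolated, Wang, Wang and Ban [1] proposed to measure the stability of training by the Lipschitz-like property of the set-valued mapping $S$. They presented it as the training-stage counterpart of the Lipschitz constant of a trained network.

Two issues remain. First, the Lipschitz-like property is local and does not say how large a perturbation is tolerated. Second, it says that a nearby solution exists, but not that one algorithm can find such solutions consistently across datasets. Gradient descent can fit random data with $\widetilde O(n)$ weights [3]. We ask how many weights are needed if training must also succeed on every small perturbation of those data.

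The answer is about $\varepsilon^2nd$ for perturbations of relative size $\varepsilon$. Bubeck and Sellke [4] found the same tradeoff for the inference stage, where one weight vector must serve a whole neighborhood of the data. Here the algorithm sees the perturbed data and may choose completely different weights, with unlimited precision. For a continuous algorithm, this freedom does not improve the tradeoff.

The main difficulty is to bound the perturbation of every sample. Classical concentration controls $\sum_i|x_i-x_i'|^2$, and such a budget allows some samples to be replaced outright. A bound on $\max_i|x_i-x_i'|$ needs a different inequality.

The paper makes three contributions.

1) We prove that a function which is Lipschitz for the largest displacement of a sample concentrates around its Gaussian mean under every *spread* distribution (Theorem 1).

2) We deduce that, near a typical dataset, every continuous or approximable training algorithm has a dataset on which it does almost no better than guessing (Theorem 2).

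3) We show that the radius is attained, up to logarithms, by a ReLU network with a linear training rule and by gradient descent on a two-layer network (Theorem 3). We also show that the Lipschitz-like property of $S$ does not remove the obstruction (Theorem 4).

## 2 Preliminary knowledge

This section collects the definitions and classical results used later. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure in any dimension. The letters $C,c$ denote positive absolute constants that may change from line to line.

For a Euclidean space $E$, we call $z_1,\dots,z_m\in E$ the *blocks* of $z\in E^m$. We put $z_I=(z_i)_{i\in I}$ and $\|z\|_\infty=\max_i|z_i|$. A function on $E^m$ is *block-Lipschitz* if it is 1-Lipschitz for $\|\cdot\|_\infty$. For a smooth function $g$, this means $\sum_i|\nabla_i g|\le1$.

**Definition 1 (Lipschitz-like property).** A set-valued mapping $S$ is Lipschitz-like at a point $(\bar x,\bar w)$ of its graph if, for some $\kappa$ and some neighborhoods $V$ of $\bar x$ and $U$ of $\bar w$,

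$$S(x')\cap U\subset S(x)+\kappa\|x-x'\|_\infty\mathbb B\qquad\text{for all }x,x'\in V.$$

Here $\mathbb B$ is the closed unit ball.

**Definition 2 (Approximable algorithm).** A set-valued mapping $\mathcal A$ from datasets to $\mathbb R^p$ is approximable if every compact set $Q$ of datasets admits uniformly bounded continuous maps $A_l:Q\to\mathbb R^p$ with the following property. Whenever $x^l\to x$ in $Q$ and $A_l(x^l)\to w$ along a subsequence, we have $w\in\mathcal A(x)$.

**Remark 1.** Continuous maps are approximable. So is every upper semicontinuous mapping with nonempty compact convex values. Indeed, Cellina's theorem [21, §1.12] gives continuous maps into $\operatorname{conv}\mathcal A(Q)$ whose graphs lie in any prescribed $\eta$-neighborhood of the graph of $\mathcal A|_Q$. Section 5.2 treats the training of ReLU networks.

**Definition 3 (Spread vector).** For $K\ge1$, a random vector $Z\in E^m$ is $K$-spread if

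$$\mathbb P(Z_I\in F)\le K^{|I|}\gamma(F)$$

for every $I\subset\{1,\dots,m\}$ and every Borel set $F\subset E^I$.

For example, draw $K$ standard Gaussian candidates for each block, independently between blocks. Let an adversary inspect all candidates and then choose one per block. The result is $K$-spread, by a union bound.

For random variables $Y,W$, let $D(Y\mid W)$ be the expected relative entropy, with respect to $\gamma$, of the law of $Y$ given $W$. We use the chain rule and data processing for $D$, and the fact that further conditioning cannot decrease it. We also use the following results [20, 25].

- **Logarithmic Sobolev inequality.** If $Y$ has density $u$ with respect to $\gamma$, then $D(Y)\le\frac12\mathbb E|\nabla\log u(Y)|^2$.
- **De Bruijn's identity.** Along the Ornstein–Uhlenbeck (OU) flow $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,\xi$, with $\xi\sim\gamma$ independent of $Y$, we have $\frac d{dt}D(Y_t)=-\mathbb E|\nabla\log u_t(Y_t)|^2$.
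- **Entropy inequality.** For bounded $F$ and $\beta>0$, $\ \beta\,\mathbb EF(Y)\le\log\int e^{\beta F}d\gamma+D(Y)$.
- **Gaussian concentration.** If $g$ is 1-Lipschitz for $|\cdot|$, then $\int e^{\beta(g-\gamma(g))}d\gamma\le e^{\beta^2/2}$, where $\gamma(g)=\int g\,d\gamma$.
- **Borsuk–Ulam theorem.** A continuous map $\mathbb S^p\to\mathbb R^p$ takes the same value at some pair of antipodal points.

## 3 Sensitivity limit of training algorithms

The model enters only through its loss, and no regularity in $w$ or $x$ is required. We condition on the labels throughout.

**Assumption 1.** The loss is nonnegative, and there is $c_0>0$ such that

$$L(a,y,w)+L(a,y',w)\ge2c_0$$

for every input $a$, all weights $w$ and all labels $y\ne y'$.

**Assumption 2.** After renumbering, the first $2m$ samples form $m\ge1$ pairs with

$$y_{2j-1}\ne y_{2j},\qquad x_{2j-1}=T_j(\zeta_{2j-1}),\qquad x_{2j}=T_j(\zeta_{2j}).$$

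Each $T_j$ is a $d^{-1/2}$-Lipschitz map from $\mathbb R^d$ to the Euclidean input space. The vectors $\zeta_i$ are independent of each other and of the remaining inputs. Each has density at most $K_0$ with respect to $\gamma$.

**Remark 2.** Assumption 1 holds with $c_0=1/2$ for the classification error and $c_0=\log2$ for cross-entropy. For labels $\pm1$, it holds with $c_0=1/2$ for the loss $\frac12(f-y)^2$ and $c_0=1$ for the hinge loss. On two balanced classes, $c_0$ is the risk of the best constant predictor.

**Remark 3.** Suppose the samples are i.i.d., with $x_i\sim N(0,I_d/d)$ and binary labels that depend on the inputs in any way. Then Assumption 2 holds with $T_j(\zeta)=\zeta/\sqrt d$. Here $m$ is the size of the smaller class and $1/K_0$ is the smaller class probability.

The first theorem is the tool for the second. Its bound does not depend on the dimension of the blocks.

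**Theorem 1.** *Let $g:E^m\to\mathbb R$ be block-Lipschitz and let $Z$ be $K$-spread. For every $\rho\ge\sqrt{2\log(2mK)}+\log^2(2m)$,*

$$\mathbb P\big(|g(Z)-\gamma(g)|>C\rho\log(2m)\big)\le4e^{-\rho^2/2}.$$

Proof: see Appendix A.

Gaussian concentration and the density bound $K^m$ give only a deviation of order $\sqrt{m\log K}$. Theorem 1 replaces $\sqrt m$ by powers of $\log m$, and it does not assume that $g$ is convex.

We now state the main result. For $0<\delta<1$, put $\ell=\log(2ndpK_0)$ and

$$\theta=(1-\delta)\frac{2m}{n}\,c_0,\qquad \varepsilon=C\ell^{3/2}\sqrt{\frac{p}{\delta md}}+\frac{C\ell^3}{\sqrt d}.\tag{1}$$

**Theorem 2 (Law of robustness for training).** *Suppose Assumptions 1 and 2 hold, and fix an algorithm of one of the three kinds below. With probability at least $1-e^{-\ell^4}$, there is a dataset $x'$, with the same labels and with*

$$\max_i|x_i'-x_i|\le\varepsilon,$$

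*for which the corresponding conclusion holds.*

*(a) If $\mathcal A$ is approximable, then $\mathcal R(x',w)\ge\theta$ for some $w\in\mathcal A(x')$.*

*(b) If $A$ is any map from datasets to $\mathbb R^p$, then $A$ is discontinuous at $x'$ or $\mathcal R(x',A(x'))\ge\theta$.*

*(c) Suppose $L$ is continuous, each $A_t$ $(t\ge0)$ is a continuous map from datasets to $\mathbb R^p$, and the risk of $A_t$ is nonincreasing in $t$ on every dataset. Then $\mathcal R(x',A_t(x'))\ge\theta$ for all $t$.*

Proof: see Appendix B.

For balanced labels, the classification error and $\delta=1/50$, we get $\theta=0.49$. Part (c) covers gradient flow on a $C^2$ loss, so unlimited training time does not help.

**Remark 4.** Only the final weights that depend on the data count toward $p$. Frozen layers and the internal state of the optimizer do not count. For a randomized algorithm, the seed is fixed first and the perturbation may depend on it.

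**Remark 5.** Part (a) also says something about discontinuous algorithms. For a locally bounded map $A$, let $\mathcal A(x)$ be the convex hull of all limits of $A(x^l)$ with $x^l\to x$. This mapping is upper semicontinuous with nonempty compact convex values. Hence some convex combination of the limiting outputs of $A$ at $x'$ has risk at least $\theta$. An algorithm can therefore escape only by jumping across weights of risk at least $\theta$.

## 4 Sensitivity analysis for solution sets and their selections

In this section the inputs are i.i.d. $N(0,I_d/d)$, the labels are fixed in $\{\pm1\}$, and $\sigma$ is the ReLU function. We first show that the radius in (1) is optimal up to logarithms.

**Theorem 3.** *Let $k$ be an integer with $C\log(2n)\le k\le d$. With probability at least $1-2/n$, the following statements hold for all $x'$ with $\|x'-x\|_\infty\le\frac1{50}\sqrt{k/d}$.*

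*(a) A two-layer ReLU network with $p=n(k+1)$ trainable weights, given by a fixed linear function of $(x',y)$, classifies $x'$ with margin at least one.*

*(b) Consider a two-layer network with $p=O(nk\log(2nk))$ random Fourier features, drawn independently of the data. After $t$ steps of gradient descent on its output weights, started at zero, its quadratic risk on $x'$ is at most $e^{-ct/n}$.*

Proof: see Appendix C.

For balanced labels and $Cn\log(2n)\le p\le nd$, the largest radius that a continuous algorithm can tolerate is therefore

$$\widetilde\Theta\Big(\sqrt{p/(nd)}\Big).$$

The next theorem shows that this limit can be invisible in the solution mapping. Take the hinge loss and the network of [22],

$$f(w,a)=\sum_{j=1}^n\alpha_j\,\sigma(\langle v,a\rangle-b_j),\qquad w=(v,\alpha,b)\in\mathbb R^{d+2n}.$$

**Theorem 4.** *For every dataset $\bar x$ with distinct inputs, this network attains zero risk, and $S$ is Lipschitz-like at $(\bar x,\bar w)$ for every $\bar w\in S(\bar x)$.*

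*Nevertheless, suppose the labels are balanced and $\varepsilon_0=C\ell^3(n^{-1/2}+d^{-1/2})<1/2$. Fix any selection $A(x)\in S(x)$ on the datasets with distinct inputs. With probability at least $1-2/n$, it has a discontinuity within $\|\cdot\|_\infty$-distance $\varepsilon_0$ of $x$.*

Proof: see Appendix C.

## 5 Examples

### 5.1 A toy example

Take logistic regression, so that $p=d$, with i.i.d. $N(0,I_d/d)$ inputs and fixed balanced labels. Put

$$\mu=\frac1n\sum_iy_ix_i,\qquad x_i'=x_i-y_i\mu.$$

Then $\sum_iy_ix_i'=0$, so the gradient of the risk vanishes at $w=0$. By convexity, the minimal risk is $\log2$. Each input has moved by $|\mu|$, and $\mathbb E|\mu|^2=1/n=p/(nd)$.

Theorem 2 says that this scale persists for every nonlinear model, even when the model can fit the perturbed data exactly.

### 5.2 Training of deep ReLU networks

Take a fully connected, convolutional or residual ReLU network with a $C^1$ training loss. Fix the initialization, the mini-batches, the step sizes and a finite number of steps of stochastic gradient descent. Momentum, and Adam with a positive stabilizing constant, are also allowed. Let $\mathcal A(x)$ be the set of outputs obtained when each occurrence of $\sigma'(0)$ in backpropagation may take any value in $[0,1]$.

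This mapping is approximable. Define $A_l$ by replacing $\sigma'$ with a continuous $[0,1]$-valued function that agrees with it outside $[-1/l,1/l]$. Every computed quantity is a continuous function of the data and of the finitely many values used for $\sigma'$. These values lie in a compact cube, which gives uniform boundedness and lets us pass to a subsequence on which they converge. Each limit is $1$ if the limiting pre-activation is positive and $0$ if it is negative. The limiting output thus belongs to $\mathcal A(x)$.

Theorem 2(a) therefore gives a nearby dataset on which a valid training run ends with risk at least $\theta$. With $C^1$ activations, the run is unique.

## 6 Related work

The training-stage viewpoint, with perturbed features and fixed labels, comes from Wang, Wang and Ban [1]. Our proofs do not use their theorems.

The inference-stage law of robustness was conjectured by Bubeck, Li and Nagaraj [5]. Bubeck and Sellke [4] proved it for Lipschitz parametrizations with polynomially bounded weights, and showed that the weight bound cannot be dropped in general. Later work treats data without isoperimetry [6] and discontinuous classifiers [7]. These results constrain a single predictor and do not apply when the weights are retrained after the perturbation. The projection used in Theorem 3 is taken from [4]. Part (b) of that theorem combines it with random Fourier features [23] and the small-ball method [24].

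Mahloujifar, Diochnos and Mahmoody [8] obtain poisoning attacks on general learners from concentration of measure. Their attacks amplify a failure event that already has non-negligible probability. In Theorem 2 the failure event may have arbitrarily small probability, and its proximity is forced by topology. Lu, Kamath and Yu [9] study which weights can be made stationary by adding poisoned samples. Our toy example uses the same kind of gradient cancellation.

Borsuk–Ulam lower bounds for continuously chosen parameters go back to DeVore, Howard and Micchelli [10]. Yarotsky [11] showed that continuous weight selection limits the approximation rates of networks, and Chase et al. [12] used local Borsuk–Ulam theorems to study replicability. Our combination of topology and concentration follows the spirit of Gromov's waist theorem [13] and Milman's random sections [14]. Both use Euclidean concentration or neighborhoods, which here would control only the total displacement.

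Definition 3 is a Gaussian version of the spread condition of Alweiss, Lovett, Wu and Zhang [15] and Frankston, Kahn, Narayanan and Park [16]. The repeated halving at the end of Appendix A is modeled on their arguments. The closest analytic result that we know is due to Austin [17], who used the method of Friedgut's theorem [18] to approximate $\ell^\infty$-Lipschitz functions on a cube, in mean, by functions of few coordinates. Lemma A.2 instead controls exponentially rare events, with blocks of any dimension that are chosen depending on the point. Global hypercontractivity [19] expresses a related principle. To our knowledge, Theorems 1 and 2 and the freezing argument of Lemma A.1 are new.

## 7 Conclusion

A continuous training algorithm needs about $\varepsilon^2nd$ weights to keep fitting typical data when each input may move by $\varepsilon$, and in the range of Theorem 3 this many suffice. The limit concerns the selection of solutions, and it holds even when the solution set itself is stable.

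The result has three limitations. The perturbation is shown to exist, but we give no efficient way to find it. It may depend on the random seed. Finally, the logarithmic factors in (1) are probably not optimal.

## Appendix A

This appendix proves Theorem 1 through two lemmas. Let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives.

If a density satisfies $\sum_i|\nabla_i\log u|\le\beta$, its entropy can be of order $\beta^2$. The first lemma shows that much less remains after conditioning on a few well-chosen blocks.

**Lemma A.1 (Freezing).** *Let $X\in E^m$ have density $u$ with respect to $\gamma$, where $\log u\in C_b^\infty$ and $\sum_i|\nabla_i\log u|\le\beta$ for some $\beta\ge1$. Let $r\ge\log(4m\beta)$. Then $X$ can be coupled with a finitely valued random variable $\omega$, which determines a set $I$ of blocks, so that*

$$\mathbb E|I|\le C\beta/r,\qquad D(X_{I^c}\mid\omega,X_I)\le C\beta r.$$

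*Proof.* If $r\ge\beta$, take $I=\emptyset$ and use the logarithmic Sobolev inequality. Otherwise, put

$$N=\lceil\log_2(\beta/r)\rceil,\qquad s_j=2^{N-j}r\quad(0\le j\le N),\qquad\eta=\frac1{2mN}.$$

Then $1\le N\le2r$, $\ s_0\ge\beta$, $\ s_N=r>1$ and $\sum_j1/s_j\le2/r$.

**Step 1: the process.** For a scale $s$ and $v\in E$, define

$$q(v)=(1+|v|^2/s^2)^{-1/2},\qquad\varphi(v)=s^2\big(q(v)^{-1}-1\big).$$

We have $\nabla\varphi=qv$, $\ \nabla q=-q^3v/s^2$ and $q^2|v|^2=s^2(1-q^2)$. These identities give

$$\varphi(a+b)\le s|a|+\tfrac12|b|^2,\qquad1-q\le\varphi/s^2,\qquad q|v|^2\le2\varphi,\tag{2}$$

$$\nabla^2\varphi\succeq q^3\,\mathrm{Id},\qquad|\nabla q|^2\le\frac{2q^3}{s^2}\,q(1-q).\tag{3}$$

Start from $X^0=X$ with all blocks *active*. The *record* lists which blocks have been frozen, and at which stage. At any moment, let $u$ be the density of the current point given the record. The *score* $v$ consists of the vectors $v_i=\nabla_i\log u$, for active $i$, evaluated at the current point.

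Stage $j=1,\dots,N$ uses the scale $s=s_j$ and has two parts.

1. Run the OU flow on the active blocks, with fresh Gaussian noise, for a deterministic time $t_j\in[0,1/s_j]$ chosen in Step 2. Call the result $X^j$.
2. Compute the score. Independently for each active block $i$, keep it active with probability $\kappa_i=(1-\eta)q(v_i)$. Otherwise freeze it permanently.

Let $\omega$ be the final record and $I$ the set of frozen blocks. Both operations preserve $\log u\in C_b^\infty$, because each $\kappa_i$ lies in $C_b^\infty$ and is bounded away from $0$ and $1$. This justifies the differentiations and integrations by parts below.

**Step 2: control of the score.** Say that the score has *remainder $B$* if $v=a+b$, where $a,b$ are functions of the current point and the record, and

$$\mathbb E\sum_i|a_i|\le\beta,\qquad\mathbb E|b|^2\le B.$$

Initially the remainder is $B_0=0$. Suppose it is $B_{j-1}$ at the start of stage $j$.

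By reversibility of the OU flow, the score at time $t$ is $e^{-t}$ times the conditional expectation of the initial score, given the current point and the record. Thus the flow preserves the remainder bound and does not increase $\mathbb E|v|^2$. By (2), throughout the flow,

$$\mathbb E\sum_i\varphi(v_i)\le\Psi_j:=\beta s_j+\tfrac12B_{j-1}.\tag{4}$$

Let $\mathcal L$ be the OU generator in the active coordinates, and take all derivatives in those coordinates. Then

$$\partial_tu=\mathcal Lu,\qquad\partial_tv_i=\mathcal Lv_i-v_i+2(v\cdot\nabla)v_i.$$

Integration by parts gives

$$\frac d{dt}\int\varphi(v_i)\,u\,d\gamma=-\int\Big(\sum_\alpha\nabla^2\varphi(v_i)[\partial_\alpha v_i,\partial_\alpha v_i]+q(v_i)|v_i|^2\Big)u\,d\gamma.$$

Sum over the active blocks, average over the records and integrate over $[0,1/s_j]$. By (3) and (4), there is a time $t_j$ in this interval at which

$$\mathbb E\sum_iq(v_i)^3\|\nabla v_i\|_{\mathrm{HS}}^2\le s_j\Psi_j.\tag{5}$$

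Now let $\pi(J\mid z)$ be the probability of freezing exactly the set $J$ when the current point is $z$. The new conditional density is proportional to $u\,\pi(J\mid\cdot)$. The new score is therefore the restriction of $v+\nabla\log\pi$ to the blocks that stay active.

Given the point and the old record, $\nabla\log\pi$ has mean zero. The choices are independent, so (3) and (5) give

$$\mathbb E|\nabla\log\pi|^2=\mathbb E\sum_i\frac{|\nabla\kappa_i|^2}{\kappa_i(1-\kappa_i)}\le\frac2{s_j^2}\,\mathbb E\sum_iq(v_i)^3\|\nabla v_i\|_{\mathrm{HS}}^2\le\frac{2\Psi_j}{s_j}.\tag{6}$$

Add this term to $b$. The cross term vanishes, so the new score has remainder

$$B_j=B_{j-1}+2\Psi_j/s_j=(1+1/s_j)B_{j-1}+2\beta.$$

It follows that $B_j\le2e^2\beta N\le30\beta r$, and hence $\Psi_j\le16\beta s_j$ for every $j$.

By (2) and (4), stage $j$ freezes at most $\Psi_j/s_j^2+\eta m$ blocks on average. Therefore

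$$\mathbb E|I|\le32\beta/r+\tfrac12\le33\beta/r.\tag{7}$$

Let $\mathcal I_j$ be the value of $\mathbb E|v|^2$ after stage $j$. Block $i$ stays active with probability at most $q(v_i)$. So (2), (4) and (6) give

$$\mathcal I_j\le2\,\mathbb E\sum_iq(v_i)|v_i|^2+2\,\mathbb E|\nabla\log\pi|^2\le8\Psi_j\le128\beta s_j,\tag{8}$$

where $v_i$ in the sum is the score just before freezing. The bound $\mathcal I_j\le128\beta s_j$ also holds for $j=0$, since $\mathcal I_0\le\beta^2\le\beta s_0$.

**Step 3: entropy.** By de Bruijn's identity, the flow in stage $j$ lowers the relative entropy given the record by at most $\mathcal I_{j-1}/s_j\le256\beta$. Enlarging the record cannot lower it.

At the end, apply the logarithmic Sobolev inequality to the active blocks, conditionally on the record and the frozen blocks. With the chain rule, this yields

$$D(X)\le D(X_I^N\mid\omega)+\tfrac12\mathcal I_N+256\beta N\le D(X_I^N\mid\omega)+576\beta r.\tag{9}$$

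It remains to return from $X^N$ to $X$. Let $\xi$ be the standard Gaussian array that supplies the noise for all blocks and stages. It is independent of $X$. Given $\omega$, the vector $X_I^N$ is the image of $(X_I,\xi)$ under a linear map that sends standard Gaussian measure to standard Gaussian measure. Hence

$$D(X_I^N\mid\omega)\le D(X_I,\xi\mid\omega)\le D(X_I\mid\omega)+D(\xi\mid\omega,X).$$

Add $D(X_{I^c}\mid\omega,X_I)$ to both sides and use the chain rule:

$$D(X_I^N\mid\omega)+D(X_{I^c}\mid\omega,X_I)\le D(X,\xi\mid\omega)\le D(X)+H(\omega).\tag{10}$$

Here $H$ is Shannon entropy. The last inequality holds because $D(X,\xi)=D(X)$ and the mutual information between $(X,\xi)$ and $\omega$ is at most $H(\omega)$.

The numbers $(mN)^{-|I|}$, summed over all records, total $(1+1/m)^m\le e$. Also $\log(mN)\le r$. Therefore

$$H(\omega)\le1+\mathbb E|I|\log(mN)\le34\beta.$$

Combining (9) and (10) proves the lemma. ∎

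For a function $g$ on $E^m$, let $g_I(z_I)$ be its Gaussian average over the blocks outside $I$. For $a>0$, put

$$M_ag(z)=\max_I\big(g_I(z_I)-a|I|\big).$$

If $g$ is block-Lipschitz, then so are $g_I$ and $M_ag$. The next lemma says that large values of $g$ are explained by few blocks, except on a very small set.

**Lemma A.2.** *If $g$ is a bounded block-Lipschitz function of at most $m$ blocks, then for all $a>0$ and $\beta\ge1$,*

$$\frac1\beta\log\int e^{\beta(g-M_ag)}d\gamma\le C\big(\sqrt{a\beta}+\log^2(4m\beta)\big).$$

*Proof.* Fix $a$, and let $\Gamma(\beta)$ be the supremum of the left side over all such $g$, constants included. Since $M_ag\ge\gamma(g)$, Gaussian concentration gives $0\le\Gamma(\beta)\le\beta/2$. It suffices to prove that, for $\beta\ge2$,

$$\Gamma(\beta)\le\Gamma(\beta/2)+C\big(\sqrt{a\beta}+\log(4m\beta)\big).\tag{11}$$

We can then iterate until $\beta<2$. The square roots form a geometric series, and there are at most $\log_2\beta$ steps.

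The function $F=g-M_ag$ is bounded and 2-Lipschitz for $\|\cdot\|_\infty$. Convolution with a narrow Gaussian gives $\widetilde F\in C_b^\infty$ with the same Lipschitz bound and $|F-\widetilde F|\le1$. Let $X$ have density proportional to $e^{\beta\widetilde F}$. Then

$$\frac1\beta\log\int e^{\beta F}d\gamma\le1+\mathbb E\widetilde F(X)-\frac{D(X)}\beta\le2+\mathbb EF(X).\tag{12}$$

Apply Lemma A.1 with $2\beta$ in place of $\beta$ and with $r=\sqrt{a\beta}+\log(8m\beta)$.

For fixed $I$ and $z_I$, the function $g'=g(z_I,\cdot)$ is bounded and block-Lipschitz. Restricting the maximum in $M_ag$ to sets containing $I$ shows that

$$F(z)\le(g'-M_ag')(z_{I^c})+a|I|.$$

Now use the entropy inequality with parameter $\beta/2$, conditionally on $(\omega,X_I)$:

$$\mathbb EF(X)\le\Gamma(\beta/2)+\frac2\beta D(X_{I^c}\mid\omega,X_I)+a\,\mathbb E|I|\le\Gamma(\beta/2)+Cr+\frac{Ca\beta}r.$$

Together with (12), this proves (11). ∎

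***Proof of Theorem 1.*** By truncation and Fatou's lemma, we may assume that $g$ is bounded. Put

$$G(k)=\max_{|I|\le k}g_I(Z_I).$$

Then $G(1/2)=\gamma(g)$, and $G(k)\ge g(Z)$ for $k\ge m$.

Fix $k\in\{1,2,4,\dots\}$ with $k<2m$. Set $\beta=k\rho$ and $a=\Lambda\rho/k$, where $\Lambda\ge1$ is an absolute constant chosen below. The hypothesis on $\rho$ gives $\beta\ge1$ and $\log^2(4m\beta)\le C\rho$. By Lemma A.2 and Markov's inequality, every $I$ satisfies

$$\gamma\big(g_I-M_ag_I>C_1\sqrt\Lambda\,\rho\big)\le e^{-k\rho^2},$$

where $C_1$ does not depend on $\Lambda$.

There are at most $(2m)^k$ sets with $|I|\le k$, and $Z$ is $K$-spread. So, outside an event of probability at most $(2mK)^ke^{-k\rho^2}\le e^{-k\rho^2/2}$,

$$g_I(Z_I)\le M_ag_I(Z_I)+C_1\sqrt\Lambda\,\rho\qquad\text{for all }|I|\le k.$$

Choose $I$ attaining $G(k)$, and then $J\subset I$ attaining $M_ag_I(Z_I)$. We obtain

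$$G(k)\le g_J(Z_J)-a|J|+C_1\sqrt\Lambda\,\rho.$$

Since $g_J(Z_J)\le G(k)$, this forces $|J|\le C_1k/\sqrt\Lambda$. Take $\Lambda=\max(1,4C_1^2)$. Then $|J|\le k/2$, and hence

$$G(k)\le G(k/2)+C\rho.$$

Sum over the $O(\log(2m))$ values of $k$. This gives $g(Z)\le\gamma(g)+C\rho\log(2m)$, except with probability at most $\sum_ke^{-k\rho^2/2}\le2e^{-\rho^2/2}$. Applying the same argument to $-g$ finishes the proof. ∎

## Appendix B

This appendix proves Theorem 2.

A *swap family* is a continuous map $\Delta$ from $\mathbb S^p$ to datasets with the following property. For each $v$, there are at least $(1-\delta)m$ pairs $j$ such that

$$\Delta(-v)_{2j-1}=\Delta(v)_{2j},\qquad\Delta(-v)_{2j}=\Delta(v)_{2j-1}.$$

Each input in such a pair carries different labels in the two datasets. By Assumption 1,

$$\mathcal R(\Delta(v),w)+\mathcal R(\Delta(-v),w)\ge\frac{4c_0(1-\delta)m}n=2\theta\qquad\text{for all }v,w.\tag{13}$$

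Call a set of datasets *blocking* if it meets the image of every swap family.

**Lemma B.1.** *In each part of Theorem 2, the set of datasets that satisfy the conclusion is blocking.*

*Proof.* Let $Q$ be the image of a swap family $\Delta$. It is compact.

(a) Take maps $A_l$ as in Definition 2. The Borsuk–Ulam theorem gives $v_l$ with $A_l(\Delta(v_l))=A_l(\Delta(-v_l))=:w_l$. Along a subsequence, $v_l\to v$ and $w_l\to w$. Then $w\in\mathcal A(\Delta(v))\cap\mathcal A(\Delta(-v))$. By (13), the risk of $w$ is at least $\theta$ on one of these two datasets.

(b) If $A$ is discontinuous at a point of $Q$, we are done. Otherwise, apply the Borsuk–Ulam theorem to $A\circ\Delta$ and use (13).

(c) The sets $\{x\in Q:\mathcal R(x,A_t(x))\ge\theta\}$ are compact and decrease with $t$. They are nonempty by (b), so they have a common point. ∎

**Lemma B.2.** *Let $\mathcal B$ be a blocking set. Under Assumption 2, with probability at least $1-e^{-\ell^4}$ there is $x'\in\mathcal B$ with $\|x'-x\|_\infty\le\varepsilon$.*

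*Proof.* Condition on the unpaired inputs. Let $E=\mathbb R^d\times\mathbb R^d$. For $z\in E^m$, let $\Phi(z)$ be the dataset whose $j$-th pair is obtained by applying $T_j$ to the two halves of $z_j$. The map $\Phi$ is $d^{-1/2}$-Lipschitz for $\|\cdot\|_\infty$. Put

$$g(z)=\inf\{\|z-z'\|_\infty:\Phi(z')\in\mathcal B\}.$$

Step 1 shows that the infimum is over a nonempty set. Hence $g$ is block-Lipschitz, and no measurability of $\mathcal B$ is needed.

**Step 1: a random swap family.** Let

$$h=\lceil\delta m\rceil,\qquad k=\lceil(p+1)/h\rceil\le\min\Big(p+1,\ 1+\frac{2p}{\delta m}\Big).$$

The $\mathbb R^k$-valued polynomials in one variable of degree less than $h$ form a space of dimension $kh\ge p+1$. Identify $\mathbb R^{p+1}$ with a subspace of it.

A nonzero polynomial $v$ in this space vanishes at no more than $h-1$ of the points $1,\dots,m$. So the $h$-th smallest of the numbers $|v(j)|$ is positive and continuous on $\mathbb S^p$. By compactness, there is $\lambda>0$ such that every $v\in\mathbb S^p$ has $|\lambda v(j)|\ge1$ for all but at most $h-1<\delta m$ indices $j$. Define

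$$b_j(v)=\frac{\lambda v(j)}{\max(1,|\lambda v(j)|)},\qquad e_j(v)=\Big(b_j(v),\sqrt{1-|b_j(v)|^2}\Big)\in\mathbb S^k.$$

These maps are continuous, and $e_j(-v)=-e_j(v)$ whenever $|\lambda v(j)|\ge1$.

Take independent standard Gaussian vectors $\xi_j\in\mathbb R^d$ and matrices $G_j\in\mathbb R^{d\times(k+1)}$. For $e\in\mathbb S^k$, put

$$Y_j(e)=\Big(\frac{\xi_j+G_je}{\sqrt2},\ \frac{\xi_j-G_je}{\sqrt2}\Big).$$

For fixed $e$, this is a standard Gaussian vector in $E$. Replacing $e$ by $-e$ exchanges its two halves. Thus

$$v\mapsto\Phi\big(Y_1(e_1(v)),\dots,Y_m(e_m(v))\big)$$

is a swap family for every realization of the $\xi_j$ and $G_j$. Since $\mathcal B$ is blocking, we always have

$$\min_{e_1,\dots,e_m\in\mathbb S^k}g\big(Y_1(e_1),\dots,Y_m(e_m)\big)=0.\tag{14}$$

**Step 2: the Gaussian mean of $g$.** Let $M=2\sqrt{md(k+1)}$. By Markov's inequality for $\sum_j\|G_j\|_{\mathrm{HS}}^2$, all $G_j$ have operator norm at most $M$ with probability at least $3/4$.

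Fix a $(1/M)$-net $\mathcal N$ of $\mathbb S^k$ with $K\le(3M)^{k+1}$ points. Then $\log K\le Ck\ell$. Let $Z$ minimize $g$ among the points $(Y_j(e_j))_{j\le m}$ with all $e_j\in\mathcal N$, with ties broken in a fixed order. Since $|Y_j(e)-Y_j(e')|=|G_j(e-e')|$, equation (14) gives

$$\mathbb P(g(Z)\le1)\ge3/4.$$

For each $I$, the vector $Z_I$ is one of $K^{|I|}$ standard Gaussian vectors, so $Z$ is $K$-spread. Apply Theorem 1 with $\rho=3+\sqrt{2\log(2mK)}+\log^2(2m)$. Its exceptional event has probability less than $1/4$. Its conclusion and the bound $g(Z)\le1$ therefore hold together with positive probability, and we get

$$\gamma(g)\le1+C\rho\log(2m)\le C\big(\ell^{3/2}\sqrt k+\ell^3\big).\tag{15}$$

**Step 3: the actual data.** The vector $z$ with blocks $(\zeta_{2j-1},\zeta_{2j})$ is $K_0^2$-spread, and $\Phi(z)=x$. Theorem 1 with $\rho=C\ell^2$ gives

$$g(z)\le\gamma(g)+C\ell^3$$

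with probability at least $1-e^{-\ell^4}$. On this event, choose $z'$ with $\Phi(z')\in\mathcal B$ and $\|z-z'\|_\infty\le g(z)+1$. By (15) and the bound on $k$, the dataset $x'=\Phi(z')$ satisfies $\|x'-x\|_\infty\le\varepsilon$. ∎

***Proof of Theorem 2.*** Apply Lemma B.2 to the sets of Lemma B.1. ∎

## Appendix C

***Proof of Theorem 3.*** For $a\in\mathbb R^d$, let $Pa\in\mathbb R^k$ be $\sqrt{d/k}$ times its first $k$ coordinates. By Bernstein's inequality and a union bound, with probability at least $1-2n^2e^{-ck}\ge1-1/n$,

$$|\langle Px_i,Px_j\rangle-\mathbf 1_{i=j}|\le1/20\qquad\text{for all }i,j.\tag{16}$$

An allowed perturbation moves each $Px_i$ by at most $1/50$. So the vectors $u_i=Px_i'$ belong to

$$\mathcal U=\{u\in(\mathbb R^k)^n:|\langle u_i,u_j\rangle-\mathbf 1_{i=j}|\le1/10\text{ for all }i,j\}.$$

(a) Take $f(a)=\sum_j\alpha_j\sigma(\langle w_j,Pa\rangle-1)$, with $\alpha_j=y_j$ and $w_j=3u_j$. At $x_i'$ only unit $i$ is active, and $y_if(x_i')\ge1.7$.

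(b) Draw $\omega_1,\dots,\omega_N$ independently from $N(0,s^2I_k)$, where $s^2=7\log(2n)$. Use the $p=2N$ features

$$N^{-1/2}\cos\langle\omega_l,Pa\rangle,\qquad N^{-1/2}\sin\langle\omega_l,Pa\rangle.$$

Their Gram matrix $H$ on the data has trace $n$. For a unit vector $b\in\mathbb R^n$,

$$b^\top Hb=\frac1N\sum_l|Y(\omega_l)|^2,\qquad Y(\omega)=\sum_jb_je^{\mathrm i\langle\omega,u_j\rangle}.$$

Fix $b$ and $u\in\mathcal U$. The Gram matrix of at most four of the $u_j$ has least eigenvalue at least $0.6$. So every nonzero integer vector $\nu$ with $\|\nu\|_1\le4$ satisfies

$$0\le\mathbb E\,e^{\mathrm i\langle\omega,\sum_j\nu_ju_j\rangle}\le e^{-0.3s^2}\le(2n)^{-2}.$$

Expanding the powers and using $\|b\|_1\le\sqrt n$, we get $\mathbb E|Y|^2\ge1/2$ and $\mathbb E|Y|^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge1/2)\ge1/48$. Markov's inequality gives $\mathbb P(|\omega|>10s\sqrt k)\le1/100$.

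By Chernoff's bound, except with probability $e^{-N/800}$, at least $N/200$ frequencies satisfy both $|Y(\omega_l)|\ge1/2$ and $|\omega_l|\le10s\sqrt k$. For these frequencies, replacing $(b,u)$ by another pair $(b',u')$ changes $Y$ by at most

$$\sqrt n\,|b-b'|+10s\sqrt k\,|u-u'|.$$

The set $\mathbb S^{n-1}\times\mathcal U$ has a net of size $\exp(Cnk\log(2nk))$ that makes this change at most $1/4$. Take $N$ to be a sufficiently large multiple of $nk\log(2nk)$, rounded up. A union bound over the net shows that, with probability at least $1-1/n$,

$$H\succeq\mathrm{Id}/3200\qquad\text{for all }u\in\mathcal U.$$

A gradient step of size one on the quadratic risk multiplies the residual vector by $\mathrm{Id}-H/n$. This matrix has spectrum in $[0,1-1/(3200n)]$. The initial risk is $1/2$, so the claim follows. ∎

***Proof of Theorem 4.*** Choose $v$ so that the numbers $t_i=\langle v,\bar x_i\rangle$ are distinct, and renumber the samples so that they increase. Choose $b_1<t_1<b_2<\dots<b_n<t_n$. The matrix $(\sigma(t_i-b_j))$ is triangular with positive diagonal, so some $\alpha$ interpolates the labels. Hence, on datasets with distinct inputs,

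$$S(x)=\{w:y_if(w,x_i)\ge1\text{ for all }i\}\ne\emptyset.$$

Let $U$ be a bounded neighborhood of $\bar w$. The functions $f(w,\cdot)$ with $w\in U$ have a common Lipschitz constant $\Lambda$. Choose a neighborhood $V$ of $\bar x$ on which the inputs stay distinct and $\tau:=\Lambda\|x-x'\|_\infty\le1/2$ for all $x,x'\in V$.

If $w\in S(x')\cap U$, then $y_if(w,x_i)\ge1-\tau$ for all $i$. Dividing $\alpha$ by $1-\tau$ gives a point of $S(x)$ within distance $2\tau|\alpha|$ of $w$. This proves the Lipschitz-like property.

For the second claim, extend $A$ arbitrarily to all datasets. Apply Theorem 2(b) with $p=d+2n$, $m=n/2$, $K_0=1$ and $\delta=1/2$. Its radius is at most $\varepsilon_0$.

The condition $\varepsilon_0<1/2$ implies $d\ge C\log(2n)$, so (16) holds for $k=d$ with probability at least $1-1/n$. The inputs are then at mutual distance greater than one, and the inputs of $x'$ are distinct. Thus $\mathcal R(x',A(x'))=0<\theta$, and $A$ must be discontinuous at $x'$. The total exceptional probability is at most $1/n+e^{-\ell^4}\le2/n$. ∎
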